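# ON THE EXACT PARALLEL SOLUTION OF BLOCK TRIDIAGONAL MINKOWSKI COMPLEMENTARITY PROBLEMS: A THRESHOLD BETWEEN BLOCKS OF ORDER TWO AND THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear complementarity problem with a block tridiagonal Minkowski matrix of order $N$ can be solved exactly in $O(\log^3N)$ parallel arithmetic steps, with polynomially many processors, if its blocks have order at most two. With blocks of order three, $\Omega(\sqrt N)$ steps are necessary in the worst case, however many processors are used. For rational data, the first class of problems is in NC and the second is P-complete. Both negative results hold for heptadiagonal Stieltjes matrices of condition number at most two.

## SECTION 1. BACKGROUND

### 1.1. Introduction to the Problem.

In [5], R. W. Cottle, G. H. Golub and R. S. Sacher examined whether direct methods for tridiagonal linear complementarity problems extend to block tridiagonal ones. The problem $(q,M)$, with $M\in R^{N\times N}$, asks for a vector $z$ such that

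$$w=q+Mz\ge0,\qquad z\ge0,\qquad z^Tw=0 .$$

Throughout, $M$ is partitioned into blocks $M_{kl}$ $(k,l=1,\dots,m)$, and

(i) its off-diagonal entries are nonpositive,

(ii) its principal minors are positive,

(iii) $M_{kl}=0$ when $|k-l|>1$.

Conditions (i) and (ii) define a *Minkowski* matrix, which is called *Stieltjes* if it is symmetric.

Cottle, Golub and Sacher found that the direct methods demand too much storage when the blocks are large, and they proposed a block overrelaxation method instead. We show that another obstacle appears while the blocks are still very small. The problem becomes inherently sequential exactly when their order reaches three. Nothing similar happens for linear equations, which can be solved in $O(\log^2N)$ parallel steps whatever their structure [2].

### 1.2. Three Measures of Sequential Work.

The *support* of the solution is $\{i:z_i>0\}$. Once it is known, one linear system gives $z$.

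A *test scheme* of width $p$ and degree $d$ finds the support in rounds. In each round it learns the signs of at most $p$ polynomials in $q$ of degree at most $d$. These may depend in any way on $M$ and on the signs already learned. For example, Chandrasekaran's method [3] is a scheme of width $N$ and degree 1 with at most $N+1$ rounds.

An *arithmetic circuit* is built from real constants, the binary operations $+,-,\times,\div$, and the sign function. It must not divide by zero on the inputs for which it is used. Its depth is its number of parallel steps.

For rational data written in binary we use the class NC, and P-completeness under logarithmic space reductions [12].

Our results are summarized below. The first column holds for all matrices satisfying (i)–(iii) with blocks of order at most two, and hence for all pentadiagonal Minkowski matrices. The second gives worst-case bounds. They hold for heptadiagonal Stieltjes matrices whose $3\times3$ diagonal blocks are tridiagonal, and so within the class defined in Section 1.1 of [5].

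| | Order at most 2 | Order 3 |
|---|---|---|
| Supports as the first block of $q$ varies | $O(N^{10})$ | $2^{\Omega(N)}$ |
| Rounds, with polynomial width and degree | $O(\log N)$ | $\Omega(N/\log N)$ |
| Arithmetic depth | $O(\log^3N)$ | $\Omega(\sqrt N)$ |
| Deciding $z_i>0$ for rational data | in NC | P-complete |

The first three rows use no unproved hypothesis.

### 1.3. Earlier Work.

Cryer [7] solved tridiagonal Minkowski problems in linear sequential time. Gärtner and Sprecher [10] solved tridiagonal problems satisfying only (ii) in polynomial time, by splitting them at zero components of the solution. We also split at zero components. In a block of order two, however, one zero does not separate the problem, and Section 2.3 deals with this difficulty.

Linear programming [8] and Markov decision problems [17] are P-complete. Mulmuley [16] proved unconditional parallel lower bounds for network flow problems. These results do not cover banded Minkowski problems, and we know of no earlier result of either kind for them. The techniques we borrow are credited in Sections 2.2 and 3.5.

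## SECTION 2. AN ALGORITHM FOR BLOCKS OF ORDER TWO

### 2.1. Preliminaries.

A principal submatrix of a Minkowski matrix is Minkowski. Its inverse is nonnegative, and is positive if the submatrix is irreducible [9].

**Lemma 1** (Cottle and Veinott [6]). *If $M$ is Minkowski, then $(q,M)$ has a unique solution, which is the least element of $\{z\ge0:q+Mz\ge0\}$.*

Thus lowering $q$ cannot lower any component of $z$. Moreover, for an index set $I$ with complement $J$, the subvector $z_I$ solves $(q_I+M_{IJ}z_J,\,M_{II})$. It follows that raising the values in two blocks cannot lower the solution between them. We call this the *comparison principle*.

For an index set $S$, define $v^S\in R^N$ by

$$v^S_S=-M_{SS}^{-1}q_S,\qquad v^S_i=q_i+M_{iS}v^S_S\quad(i\notin S).$$

This is an invertible linear function of $q$. If $v^S\ge0$, the solution equals $v^S$ on $S$ and zero elsewhere, and $v^S=z+w$. The support is exactly $S$ if and only if

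$$v^S_i>0\quad(i\in S),\qquad v^S_i\ge0\quad(i\notin S).\tag{1}$$

An index $i$ is *degenerate* if $z_i=w_i=0$.

In this section every block has order two. A block of order one can be padded with an uncoupled unknown.

### 2.2. Algorithm A: Doubling Between Cuts.

A *cut* is a block in which one designated component is set to zero. The other component is its *free value*. We adjoin blocks $0$ and $m+1$, each consisting of a free value alone, and count them as cuts. In the algorithm they are not coupled to the other blocks. We denote a cut by its block number, leaving the designated component understood.

Two cuts $k<l$, with given free values, determine a complementarity problem on the blocks strictly between them. Let $F(k,l)$ be the family of supports of this problem as both free values range over $[0,\infty)$. The only member of $F(0,m+1)$ is the support we seek.

**Algorithm A**

*Step 0.* Put $F(k,k+1)=\{\emptyset\}$ for all cuts in consecutive blocks. Set $r=1$.

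*Step 1.* For every pair of cuts with $2^{r-1}<l-k\le2^r$, consider all cuts $k',l'$ with
$$k\le k'\le k+2^{r-1}<l'\le l.$$
Form as a *candidate* every union of

(a) a member of $F(k,k')$ and a subset of block $k'$, both omitted if $k'=k$;

(b) all indices in the blocks strictly between $k'$ and $l'$;

(c) a subset of block $l'$ and a member of $F(l',l)$, both omitted if $l'=l$.

*Step 2.* Keep a candidate if it satisfies (1), for the problem between $k$ and $l$, at some pair of nonnegative free values. Remove repetitions and record the result as $F(k,l)$.

*Step 3.* If $2^r<m+1$, increase $r$ by one and return to Step 1. Otherwise compute $z$ from the member of $F(0,m+1)$.

Doubling of two-variable relations was used by Lueker, Megiddo and Ramachandran [14] for linear programs with two variables per inequality. Their method needs quasi-polynomially many processors. Here the lists have polynomial length, as we now show.

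### 2.3. On the Number of Supports.

**Theorem 1.** *Let $M$ satisfy (i)–(iii) with blocks of order two. Let $a\ge0$ vanish outside block $1$ and let $b\ge0$ vanish outside block $m$. As $x$ and $y$ range over $[0,\infty)$, the problems $(q-xa-yb,\,M)$ have $O(N^8)$ different supports, with an absolute implied constant.*

**Proof.** We regard $x$ and $y$ as the free values of blocks $0$ and $m+1$, which are now coupled to their neighbors through $-a$ and $-b$.

*General position.* Adding $\eta>0$ to every entry of $q$ raises $v_i^S$ by at least $\eta$ for $i\notin S$. For small $\eta$, therefore, each support $S$ that occurred before now occurs at a point where $v^S>0$. These finitely many strict inequalities survive small changes in the data. Hence we may assume that all off-diagonal entries permitted by (iii) are negative, and that $a$ and $b$ are positive on their blocks.

Take two cuts with free values $\xi,\xi'$, and suppose that the set $I$ of indices between them is nonempty. The equations $w_I=0$ have the solution

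$$z_I=\xi g+\xi'g'-M_{II}^{-1}q_I,\qquad g>0,\quad g'>0,\tag{2}$$

where $g$ and $g'$ do not depend on $q$. After a further small change in $q$, we may assume:

(G1) For each $S$, no three components of $v^S$ vanish at the same point $(x,y)$.

(G2) For each pair of cuts, distinct components of (2) vanish on distinct lines of the $(\xi,\xi')$-plane.

Indeed, each condition excludes only finitely many proper subspaces of vectors $q$.

*Special points.* Call a point $(x,y)\ge0$ *special* if it is of one of three types:

(A) $xy=0$;

(B) the solution vanishes on a whole block among $1,\dots,m$;

(C) neither (A) nor (B) holds, and two indices are degenerate.

If $S$ occurs as a support, the polyhedron $\{(x,y)\ge0:v^S\ge0\}$ has an extreme point. At that point either $xy=0$ or two components of $v^S=z+w$ vanish, so the point is special. By (G1), the support there is $S$ with at most two indices removed. It is therefore enough to show that special points have $O(N^6)$ supports.

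Along either axis the supports are nested, so type (A) gives at most $2(N+1)$. If a block vanishes, the solution to its left depends monotonically on $x$ alone, and the solution to its right on $y$ alone. Type (B) thus gives at most $m(N+1)^2$.

At a point of type (C), the two degenerate indices $i,j$ lie in different blocks $s<t$. The cuts of this solution are $0$, $m+1$, and the blocks containing a zero. Let $k<s<l$ be the cuts nearest to $s$, and $k'<t<l'$ those nearest to $t$. Label the point by $i$, $j$ and these four cuts, including their designated components. There are $O(N^6)$ labels. We finish by showing that the label determines the point.

*Uniqueness.* Let $(x,y)$ and $(\tilde x,\tilde y)$ be points of type (C) with the same label. Let $\delta=z-\tilde z$ be the difference of their solutions, extended to blocks $0$ and $m+1$. For a cut $r$ in the label, let $d_r$ be the difference of the free values.

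Between $k$ and $l$, every index other than $i$ is in both supports, and $i$ is degenerate. So both solutions have the form (2) there, and

$$0=\delta_i=d_kg_i+d_lg_i' .$$

Hence $d_k$ and $d_l$ are either both zero or of opposite signs. The same holds for $d_{k'}$ and $d_{l'}$.

*Case 1: $l<t$.* Then $l\le k'<l'$. Suppose that $d_k\ne0$. After exchanging the two points if necessary, $d_k>0>d_l$. If a cut $r>l$ in the label had $d_r\ge0$, comparison between $k$ and $r$ would give $d_l\ge0$. Thus $d_{k'}$ and $d_{l'}$ are both negative, which is impossible. We conclude that $d_k=d_l=0$.

*Case 2: $l=t$.* Both solutions now have the form (2) on the whole stretch between $k$ and $l'$, and both vanish at $i$ and $j$. By (G2), they have the same free values at $k$ and $l'$.

In both cases $\delta$ vanishes on blocks $s-1$, $s$ and $s+1$.

Suppose now that $x>\tilde x$. By comparison, $\delta\ge0$ on blocks $0,\dots,s+1$. Assume that $\delta$ is nonzero on block $r-1$, where $1\le r\le s$. Since (B) fails, block $r$ has an index $\nu$ with $z_\nu\ge\tilde z_\nu>0$, and then $w_\nu=\tilde w_\nu=0$. Subtracting these equations expresses $\delta_\nu$ as a combination, with positive coefficients, of all other components of $\delta$ in blocks $r-1,r,r+1$. Hence $\delta_\nu>0$.

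By induction from block $0$, $\delta$ is nonzero on block $s$, a contradiction. The same argument excludes $x<\tilde x$. Applied from the other end, it gives $y=\tilde y$. ∎

**Corollary 1.** *For such a matrix, $O(N^{10})$ supports occur when the first and last blocks of $q$ vary arbitrarily and the others are fixed.*

**Proof.** Unless $z>0$, let $k$ and $l$ be the first and last blocks containing a zero. The support is determined by $k$, $l$, its parts in these blocks and, if $k<l$, a member of $F(k,l)$. That family does not depend on the varying entries, and Theorem 1 bounds its size. ∎

### 2.4. Analysis of Algorithm A.

**Theorem 2.** *Problems satisfying (i)–(iii) with blocks of order at most two can be solved*

*(a) by a test scheme of polynomial width and degree one, in $O(\log N)$ rounds;*

*(b) by arithmetic circuits with inputs $M,q$, of polynomial size and depth $O(\log^3N)$;*

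*(c) in $\mathrm{NC}^3$, when the data are rational.*

**Proof.** Consider a solution of the problem between cuts $k$ and $l$ treated in pass $r$. Let $k'$ be the last block in $(k,k+2^{r-1}]$ containing a zero, or $k$ if there is none. Let $l'$ be the first block in $(k+2^{r-1},l)$ containing a zero, or $l$ if there is none. By restriction, the support has the form described in Step 1. Both $k'-k$ and $l-l'$ are at most $2^{r-1}$, so the lists needed are available. By induction, Step 2 produces exactly $F(k,l)$.

There are $O(\log N)$ passes, and by Theorem 1 each has polynomially many candidates. To test a candidate, we invert a principal submatrix and form (1). We then remove the two free values by Fourier–Motzkin elimination, keeping track of strict inequalities. This leaves $O(N^4)$ sign tests. The coefficients of the free values depend only on $M$, so the quantities tested are linear in $q$. This proves (a).

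Matrix inversion has arithmetic circuits of polynomial size and depth $O(\log^2N)$ [2], and for rational data it is in $\mathrm{NC}^2$ [4]. The two eliminations, the removal of repetitions and the packing of the lists fit within the same bounds. Only index sets are handed from one pass to the next, so the lengths of the numbers do not accumulate. This proves (b) and (c). ∎

## SECTION 3. A CONSTRUCTION WITH BLOCKS OF ORDER THREE

### 3.1. Folding with Nonnegative Coefficients.

Write $t_+=\max(t,0)$, and let $\|\cdot\|$ be the maximum norm. We shall make a complementarity problem iterate maps of the form $u\mapsto|u-c|/\rho$.

Condition (i) allows one unknown to influence another only with a nonnegative coefficient. We therefore represent $u$ by the two concave functions

$$G(u)=1-(1-u)^2,\qquad E(u)=1-u^2 .$$

Let $\bar c=1-c$ and $0<\rho\le\min(c,\bar c)$. A *stage* with parameters $(c,\rho)$ takes three numbers $X_1,X_2,X_3$ and produces nine more:

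$$\begin{aligned}
Y_1&=(X_1)_+,\\
Y_2&=\Big(1+\frac{cY_1+\bar cX_2-1+c\bar c}{\rho^2}\Big)_+,\\
Y_3&=\Big(\frac{X_3-1+c^2}{c\rho}+\Big(1-\frac\rho c\Big)(Y_2-1)\Big)_+,\\
Y_4&=\Big(\frac{Y_1-1+\bar c^{\,2}}{\bar c\rho}+\Big(1-\frac\rho{\bar c}\Big)(Y_2-1)\Big)_+,\\
Y_5&=(Y_2)_+,\qquad Y_6=(Y_3+1)_+,\\
Y_7&=(Y_4+Y_6-1)_+,\qquad Y_8=(Y_5)_+,\qquad Y_9=(Y_8)_+ .
\end{aligned}\tag{3}$$

Every coefficient of an unknown lies in $[0,\rho^{-2}]$. We call the expressions inside $(\cdot)_+$ the *arguments*.

**Lemma 2.** *Suppose that $u$ and $u'=|u-c|/\rho$ lie in $[1/8,7/8]$, and that $(X_1,X_2,X_3)=(G(u),E(u),E(u))$. Then*

$$(Y_7,Y_8,Y_9)=(G(u'),E(u'),E(u')).$$

*All $Y_i$ are at most $2$, and all arguments exceed $1/5$ in absolute value. Exactly one argument is negative: that of $Y_3$ if $u>c$, and that of $Y_4$ if $u<c$.*

**Proof.** Put $h=(u-c)/\rho$. Expansion gives

$$\begin{aligned}
cG(u)+\bar cE(u)-1+c\bar c&=-\rho^2h^2,\\
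E(u)-1+c^2&=-2c\rho h-\rho^2h^2,\\
G(u)-1+\bar c^{\,2}&=2\bar c\rho h-\rho^2h^2 .
\end{aligned}$$

Thus $Y_2=1-h^2=E(u')$, and the arguments of $Y_3$ and $Y_4$ are $-2h-h^2$ and $2h-h^2$. One of these is $2|h|-h^2=G(u')$, and the other is less than $-G(u')$. Hence $Y_7=Y_3+Y_4=G(u')$. The bounds follow because $G$ and $E$ take values in $[15/64,1]$ on $[1/8,7/8]$. ∎

Begin with $y_1=(\theta_1)_+$, $y_2=(\theta_2)_+$, $y_3=(y_2)_+$. Append $k$ stages, each reading the last three numbers before it. With $N=9k+3$, the result is a recurrence

$$y=(Wy+\theta)_+ ,\tag{4}$$

where $W\ge0$ is strictly lower triangular. By inspection of (3), $W_{ij}=0$ for $i-j>3$. Also, when the unknowns are grouped in consecutive triples, no third member depends directly on the first member of its triple.

### 3.2. Passage to a Stieltjes Matrix.

**Lemma 3.** *Let $W\ge0$ be strictly lower triangular, with row and column sums at most $\Lambda$, where $\Lambda\ge1$. Let $0<\epsilon\le1/(6\Lambda)$, and define*

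$$V_{ij}=\epsilon^{i-j}W_{ij},\qquad M=I-V-V^T,\qquad q_i=-\epsilon^i\theta_i,\qquad (W_\epsilon)_{ij}=\epsilon^{2(j-i)}W_{ji}.$$

*Then $\|I-M\|\le1/3$, and $M$ is Stieltjes with condition number at most $2$. The vector with components $z_i=\epsilon^i\tilde y_i$ solves $(q,M)$ if and only if*

$$\tilde y=(W\tilde y+W_\epsilon\tilde y+\theta)_+ .\tag{5}$$

**Proof.** We have $\|V+V^T\|\le2\Lambda\epsilon\le1/3$, so the eigenvalues of $M$ lie in $[2/3,4/3]$. The problem $(q,M)$ is equivalent to $z=((I-M)z-q)_+$. Dividing row $i$ by $\epsilon^i$ gives (5). ∎

For the matrix $W$ of (4), $M$ is heptadiagonal and its $3\times3$ diagonal blocks are tridiagonal. Symmetry has introduced the backward term $W_\epsilon\tilde y$, which we control in two different ways below.

### 3.3. Exponentially Many Supports with Fixed Coefficients.

Give every stage the parameters $(1/2,1/4)$. The arguments of $Y_2,Y_3,Y_4$ become

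$$8Y_1+8X_2-11,\qquad 8X_3+\tfrac12Y_2-\tfrac{13}2,\qquad 8Y_1+\tfrac12Y_2-\tfrac{13}2 .\tag{6}$$

Take $\Lambda=16$ and $\epsilon=2^{-10}$ in Lemma 3, and call the resulting matrix $M^{(k)}$. Its entries belong to a finite set independent of $k$.

**Theorem 3.** *There are $2^k$ vectors $q$, differing only in their first two entries, for which the problems $(q,M^{(k)})$ have distinct supports. In each problem, $z_i+w_i>2^{-10N}/10$ for every $i$.*

**Proof.** Fix $\sigma\in\{+1,-1\}^k$. Put $u_k=1/2$ and $u_{t-1}=1/2+\sigma_tu_t/4$ for $t=k,\dots,1$. Then every $u_t$ lies in $[1/3,2/3]$, and $u_t=4|u_{t-1}-1/2|$.

Let $y$ solve (4) with $\theta_1=G(u_0)$ and $\theta_2=E(u_0)$. By Lemma 2, its support $S$ omits exactly $Y_3$ in the stages with $\sigma_t=+1$ and $Y_4$ in the others. Different $\sigma$ thus give different $S$. We shall adjust $\theta_1$ and $\theta_2$ so that (5) has the same support.

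Given $f\in R^N$, consider the linear equations

$$e_i=0\quad(i\notin S),\qquad e_i=(We+f)_i\quad(i\in S,\ i\ge3).\tag{7}$$

They determine $e$ from $\pi_0=(e_1,e_2)$. Let $\pi_t$ consist of the components of $e$ at $Y_7$ and $Y_8$ in stage $t$. Substitution using (6) gives $\pi_t=J_{\sigma_t}\pi_{t-1}+\gamma_t$, where $\gamma_t$ is linear in $f$ and

$$J_{+1}=\begin{pmatrix}12&4\\8&8\end{pmatrix},\qquad J_{-1}=\begin{pmatrix}4&12\\8&8\end{pmatrix}.$$

In this substitution the terms involving $f$ contribute at most $\|f\|$ at $X_3$ and $Y_1$, at most $9\|f\|$ at $Y_2$, and at most $13.5\|f\|$ at whichever of $Y_3,Y_4$ is in $S$. At the remaining positions they contribute at most $15.5\|f\|$. Thus $\|\gamma_t\|\le16\|f\|$, and every component of $e$ in stage $t$ is bounded in absolute value by $16\|\pi_{t-1}\|+16\|f\|$.

Both matrices $J_{\pm1}$ have inverses of norm $5/16$. Set $\pi_k=0$ and solve backward. Since $\frac5{16}(8+16)<8$, induction gives $\|\pi_t\|\le8\|f\|$ for all $t$. We have obtained a solution $e=Lf$ of (7), where $L$ is linear and $\|L\|\le144$, independently of $k$.

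Now $\|W_\epsilon\|\le16\epsilon^2$, so $\|LW_\epsilon\|<1/450$. Since $\|y\|\le2$, the equation

$$e=LW_\epsilon(y+e)$$

has a solution with $\|e\|<1/200$. Put $\tilde y=y+e$. Change $\theta_1$ and $\theta_2$ so that the first two arguments in (5) equal $\tilde y_1$ and $\tilde y_2$, both of which exceed $1/10$.

For $i\ge3$, the arguments in (5) and (4) differ by $(We+W_\epsilon\tilde y)_i$. Its absolute value is at most $16/200+48\epsilon^2<1/10$. Each argument therefore keeps its sign and exceeds $1/10$ in absolute value. For $i\in S$, the new argument equals $\tilde y_i$, by (7). For $i\notin S$, it is negative and $\tilde y_i=0$.

So (5) holds, with support $S$. Finally, $z_i+w_i$ is $\epsilon^i$ times the absolute value of the $i$-th argument. ∎

Two parameters are the fewest for which this can happen. Lemma 1 implies that each $z_i$ is a convex function of $q$. Along a line of vectors $q$, each index therefore changes status at most twice, and at most $2N+1$ supports occur.

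### 3.4. Evaluation of Boolean Circuits.

**Theorem 4.** *Given rational $q$, an index $i$, and a rational heptadiagonal Stieltjes matrix $M$, it is P-complete to decide whether $z_i>0$. The problem remains P-hard when the $3\times3$ diagonal blocks are tridiagonal, the condition number is at most $2$, and no index is degenerate.*

**Proof.** Chandrasekaran's method places the problem in P. For hardness we reduce from the evaluation of circuits made of constants and NAND gates, listed in topological order [12]. Append a last gate, number $K$, both of whose inputs are the output of the circuit.

Represent true and false by $+1$ and $-1$. The value $\xi_g$ of gate $g$ is the sign of

$$s_g=\beta_g-\sum_{f<g}n_{fg}\xi_f\in\{-1,1,3\}.$$

Here $n_{fg}$ counts the wires from $f$ to $g$. For a constant, $\beta_g$ is its value, and for a NAND gate $\beta_g=1$. Put $\tau_g=32^{-g}$ and

$$H_g=\sum_{l=g}^K\tau_l\Big(\beta_l-\sum_{f<g}n_{fl}\xi_f\Big),\qquad \Delta_g=2\tau_g+\sum_{l>g}n_{gl}\tau_l ,$$

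with $H_{K+1}=0$. Both $|H_g-\tau_gs_g|$ and $|H_{g+1}|$ are at most $3\tau_g/31$. In particular, $H_g$ has sign $\xi_g$. Define

$$H_g'=H_g-\xi_g\Delta_g=\tau_g(s_g-2\xi_g)+H_{g+1}.$$

The number $s_g-2\xi_g$ is $\pm1$, so it is the sign of $H'_g$. Consequently

$$|H_g'|=\big||H_g|-\Delta_g\big|,\qquad |H_{g+1}|=\big||H_g'|-\tau_g\big| .\tag{8}$$

For $g=1,\dots,K$, set

$$u_{2g-2}=\frac{|H_g|}{4\tau_g}\in\Big[\frac7{31},\frac{24}{31}\Big],\qquad u_{2g-1}=\frac{2|H'_g|}{3\tau_g}\in\Big[\frac{56}{93},\frac{68}{93}\Big].$$

By (8), $u_t=|u_{t-1}-c_t|/\rho_t$ for $t=1,\dots,2K-1$, where

$$(c_{2g-1},\rho_{2g-1})=\Big(\frac{\Delta_g}{4\tau_g},\frac38\Big),\qquad(c_{2g},\rho_{2g})=\Big(\frac23,\frac1{12}\Big).$$

Since $1/2\le c_{2g-1}\le16/31$, Lemma 2 applies at every stage.

Form (4) from these $2K-1$ stages, with $\theta_1=G(u_0)$ and $\theta_2=E(u_0)$. In the last stage, $Y_3>0$ exactly when $|H_K|<\Delta_K$. Now $s_K=-1$ if the circuit's output is true, and $s_K=3$ otherwise. So this $Y_3$ is positive exactly when the output is true.

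Apply Lemma 3 with $\Lambda=2^9$ and $\epsilon=2^{-10N}$. In the norm $\|v\|_*=\max_i2^{-10i}|v_i|$,

$$\|W\|_*\le\tfrac12,\qquad\|W_\epsilon\|_*\le2^{19}\epsilon^2\le\tfrac14,\qquad\|y\|_*\le1 .$$

Let $\alpha$ and $\tilde\alpha$ be the vectors of arguments in (4) and (5). Then

$$\tilde\alpha-\alpha=(W+W_\epsilon)(\tilde y-y)+W_\epsilon y,\qquad \|\tilde y-y\|_*\le\|\tilde\alpha-\alpha\|_* .$$

It follows that $\|\tilde\alpha-\alpha\|_*\le2^{21}\epsilon^2$, and hence $\|\tilde\alpha-\alpha\|\le2^{21-10N}<1/10$. By Lemma 2, all arguments keep their signs. Thus $z$ has the same support as $y$, and no index is degenerate.

The numbers $H_1$ and $\Delta_g$ involve no gate values $\xi_f$. Their signed digits in base 32 are read directly from the circuit. Each entry of $M$ and $q$ is obtained from them and from powers of two by a bounded number of arithmetic operations. The reduction therefore runs in logarithmic space. ∎

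The same argument applies to five-point matrices on a cylindrical grid with three points on each circle.

**Corollary 2.** *Deciding whether $z_i>0$ is also P-complete for block tridiagonal Stieltjes matrices whose diagonal blocks are unrestricted of order three and whose off-diagonal blocks are diagonal.*

**Proof.** Keep the first block of (4). For each $i\ge4$, create a block holding first copies of $y_{i-2}$ and $y_{i-1}$, taken from the preceding block, and then $y_i$. Compute $y_i$ from these two copies and from the value $y_{i-3}$ in the preceding block.

The enlarged $W$ is strictly lower triangular, with row and column sums at most $2^9$. The estimate above, with the new $N$, preserves the sign of the output argument. Reordering each block by subscripts modulo three makes the off-diagonal blocks of $M$ diagonal. ∎

### 3.5. Related Folding Techniques.

Storing a circuit in the digits of one number, and evaluating it by conditional subtractions, is an idea of Karloff and Ruzzo [13]. Equation (8) is a variant of it.

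Repeated folding underlies the polyhedral approximation of the disc by Ben-Tal and Nemirovski [1] and the oscillating networks of Telgarsky [18]. Yarotsky [20] exploited the relation between folds and the parabola. Those constructions use coefficients of both signs. The additional requirements met here are nonnegative coefficients, a memory of three numbers, and a symmetric matrix.

## SECTION 4. COMPUTATIONAL CONSEQUENCES

### 4.1. Unconditional Lower Bounds.

We use Warren's theorem [19] in the form given in [11]: $p\ge n$ real polynomials of degree at most $d$ in $n$ variables realize at most $(8edp/n)^n$ sign vectors in $\{-,0,+\}^p$. For $n=2$ this is less than $(11pd)^2$. The passage from such a count to a depth bound follows Montaña and Pardo [15] and Mulmuley [16].

**Theorem 5.** *Let $N=9k+3$, and fix $M=M^{(k)}$.*

*(a) A test scheme of width $p\ge2$ and degree $d\ge1$ that finds the support for every $q$ requires, for some $q$, at least*

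$$\frac{N-3}{18\log_2(11pd)}$$

*rounds.*

*(b) An arithmetic circuit of any size that computes $z$ from $q$, with error at most $2^{-11N}$ in each component, has depth at least $\sqrt N/6-O(\log N)$.*

*Both bounds hold even if correctness is required only for the vectors of Theorem 3.*

**Proof.** Those vectors lie in a plane. On that plane each round has at most $(11pd)^2$ outcomes. A scheme with $R$ rounds must distinguish $2^k$ supports, so $(11pd)^{2R}\ge2^k$. This proves (a).

For (b), let the circuit have depth $D$. Subtract $2^{-10N}/20$ from each output and take signs. By Theorem 3, the new circuit finds the support. It has depth $R=D+2$, and at most $N2^R$ of its gates influence the outputs.

Once the values of the sign gates at levels below $\ell$ are known, each gate at those levels is a quotient of polynomials in $q$ of degree at most $2^{\ell-1}$. The denominator is nonzero at the given input, and the sign of the quotient is that of the product of the two polynomials. Proceeding level by level, we obtain a test scheme with $R$ rounds, width $N2^R$ and degree $2^R$. Part (a) gives

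$$4R^2+2R\log_2(11N)\ge(N-3)/9,$$

from which (b) follows. ∎

Thus, already for blocks of order three, the $N+1$ rounds of Chandrasekaran's method are optimal to within a factor $O(\log N)$ among all schemes of polynomial width and degree.

### 4.2. Comparison with the Modified Block SOR Algorithm.

Apply Algorithm IV of [5] to $M^{(k)}$ with $\omega=1$, treating the odd-numbered blocks first and the even-numbered blocks second. A sweep has constant depth, since each subproblem has only eight possible supports.

A newly computed block satisfies its rows of $z=((I-M)z-q)_+$, and $\|I-M\|\le1/3$. Each sweep therefore divides the maximum error by at least three. The solutions in Theorem 3 have $\|z\|\le1$, so from the zero vector the algorithm reaches error $2^{-B}$ in depth $O(B)$.

For $B=11N$, Theorem 5 shows that every arithmetic circuit needs depth $\Omega(\sqrt B)$ on these problems. No change of relaxation parameter, ordering or method can make the depth polylogarithmic in the number of correct digits.

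### 4.3. Storage Requirements.

With the data in read-only memory, a problem in $\mathrm{NC}^3$ can be solved in working storage proportional to the cube of the logarithm of the input length [4]. By Theorem 2, this applies to blocks of order at most two. By Theorem 4, polylogarithmic working storage for blocks of order three would give polylogarithmic working storage for every problem in P.

### 4.4. Scope of the Results.

Algorithm A uses a polynomial number of processors of high degree. It locates the threshold and is not proposed for practical use.

The lower bounds concern the exact support, or an accuracy of order $N$ binary digits. They do not restrict methods that stop at a fixed tolerance, such as the $10^{-7}$ used in [5].

Finally, the experiments of [5] use matrices with both tridiagonal diagonal blocks and diagonal off-diagonal blocks. Theorem 4 imposes the first restriction and Corollary 2 the second. We have not determined the complexity when both are imposed and the block order is a fixed number greater than two.
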